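# The Size of the Nash Bargaining Lottery in Random Matching Markets: One-Sided and Two-Sided

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash-bargaining-based mechanisms of Hosseini and Vazirani return a fractional matching, which must be carried out as a lottery over perfect matchings. We ask how many matchings this lottery needs when the market is random. Consider linear utilities drawn independently and uniformly from $[0,1]$. In the one-sided Fisher market with $n$ agents, we prove that the least number converges in distribution to one plus a Poisson variable of mean $2(\zeta(2)-\zeta(3))$. In particular, the solution is a single matching with probability tending to $0.412\ldots$. In the two-sided market, the number is asymptotic in probability to a positive constant times $\sqrt n$.

Both results are cases of a threshold theorem for i.i.d. utilities with a smooth power-law tail $\mathbb P(u\ge 1-t)\sim\rho t^a$. The threshold is $a=1$ for one-sided markets and $a=1/2$ for two-sided ones. For $a=1$ we also give a Poisson law for the one-sided Arrow-Debreu market, with i.i.d. disagreement utilities that are bounded away from $1$ and independent of the utilities.

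**Key words:** Nash bargaining, matching markets, lotteries, random assignment, Poisson limit

## 1. Introduction

Matching markets without money use lotteries to treat their participants fairly. The classical mechanism for cardinal utilities, due to Hylland and Zeckhauser (1979) (HZ), sells probability shares of the goods at equilibrium prices. Hosseini and Vazirani (2022) replaced prices by Nash bargaining and obtained convex programs for one-sided and two-sided markets. In either approach the output is a doubly stochastic matrix. It is then decomposed into perfect matchings, one of which is drawn at random.

How many perfect matchings does Nash bargaining need? A short list can be published and inspected before the draw. The number is also a lower bound on the number of atoms with which the Frank-Wolfe algorithm can represent the exact solution. Some markets need a long list: if all $n$ agents value the same single good, then each of them must receive it in some matching.

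The experiments of Hosseini and Vazirani suggest that typical markets are different. Their algorithms start from the integral matching with the largest Nash product, and on their large random instances this matching is already optimal or nearly so. However, their utilities take finitely many values. For any fixed distribution of this kind, a large enough market is likely to have a perfect matching made of top-valued pairs, which leaves nothing to bargain over.

This paper answers the question for distributions without ties at the top. With uniform utilities, many agents compete for the same favorite good. An envy-free allocation, and hence an HZ equilibrium, can be integral only if all favorites are distinct, which has probability $n!/n^n$. We show that the one-sided Nash bargaining solution is integral about 41% of the time in large markets, and that three matchings suffice about 94% of the time. Once the other side has preferences too, the number of matchings grows like $\sqrt n$.

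### 1.1. Ideas Needed Beyond Standard Methods

In a large random market, the Nash bargaining program is close to a linear assignment problem. Approximating its value, or the allocation of most agents, does not tell us the size of the lottery, since a single alternating cycle can change that size. We use three steps instead.

First, the lottery size is almost surely $1+D$, where $D$ is the dimension of the face of the matching polytope that contains the solution.

Second, we compare the market with one whose objective has its curvature reduced by a factor $z\in(0,1]$. Rescaling each player's data by an amount that depends on the solution maps one market onto the other and preserves the solution. The Jacobian of this map is $z^D$ times an explicit factor. The generating function of $D$ can therefore be read off from a likelihood ratio.

Third, the logarithm of that ratio is, to first order, an average over the players. We prove a law of large numbers for this average by letting a single agent choose among goods with independent random prices.

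### 1.2. Our Results

Section 3 states the results. Theorem 1 is the Poisson law for the one-sided Fisher market, and Theorem 2 extends it to random disagreement points. Theorem 3 covers one-sided and two-sided Fisher markets for every tail exponent. As the exponent increases, the lottery size passes from one, through a Poisson law, to a power of $n$. Section 4 gives the exact identity behind these results, and Section 5 evaluates it for large markets. The lemmas are proved in the appendix.

### 1.3. Related Results

Work on Nash-bargaining-based matching markets has concentrated on worst-case guarantees. Panageas et al. (2021) give algorithms, Tröbst and Vazirani (2024) prove approximate envy-freeness and incentive compatibility, and Aziz and Brown (2020) treat bi-valued utilities. Random utilities have been used to study the existence of proportional allocations (Suksompong 2016) and the average-case performance of assignment mechanisms (Gao and Zhang 2019). We know of no earlier limit law for the integrality or the lottery size of the Nash bargaining solution.

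For the linear random assignment problem, Aldous (2001) proved the $\zeta(2)$ limit predicted by Mézard and Parisi (1985). Wästlund (2005) found the variance constant $4(\zeta(2)-\zeta(3))$ for exponential costs, and Mordant (2026) proved a central limit theorem with this variance for uniform costs. Our Poisson mean is half of that constant, although our proof does not use these theorems. It does use results of Xu (2026) and Salez (2015), stated in Section 2.2.

Two other ideas have earlier sources. The link between the dimension of a face and the derivative of a projection appears in shape-restricted regression (Meyer and Woodroofe 2000), and face dimensions enter Steiner formulas in a similar way (McCoy and Tropp 2014). The expansion argument in Lemma 3 adapts one used for linear costs by Talagrand (1995) and Frieze and Sorkin (2007).

## 2. Preliminaries

### 2.1. The Models and Their Lotteries

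Let $A$ be a set of $n$ agents and $G$ a set of $n$ goods or jobs. Let $\mathcal X$ be the polytope of fractional perfect matchings between them. The linear models of Hosseini and Vazirani maximize the following functions over $x\in\mathcal X$:

$$
\begin{aligned}
&[\text{1LF}]&&\textstyle\sum_{i}\log\big(\sum_j u_{ij}x_{ij}\big),\\
&[\text{1LAD}]&&\textstyle\sum_{i}\log\big(\sum_j u_{ij}x_{ij}-c_i\big),\\
&[\text{2LF}]&&\textstyle\sum_{i}\log\big(\sum_j u_{ij}x_{ij}\big)+\sum_{j}\log\big(\sum_i w_{ij}x_{ij}\big).
\end{aligned}
$$

These are the one-sided Fisher, one-sided Arrow-Debreu and two-sided Fisher markets. An instance is *feasible* if some $x$ makes the argument of every logarithm positive.

**Definition 1.** The *lottery size* $K$ of a feasible instance is the least number of perfect matchings whose convex hull contains an optimal solution.

Our random instances will be feasible with probability tending to one (w.h.p.). We set $K=1$ for infeasible ones.

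### 2.2. Two Results on Random Assignment

Let $\xi$ be a bounded random vector in $\mathbb R^n$. For a probability vector $q$, let $V(q)$ be the minimum of $\mathbb E\,\xi_I$ over all couplings of $\xi$ with an index $I$ of law $q$.

**Theorem A** (Xu 2026, Section 2). *If the rows of an $n\times n$ cost matrix are independent copies of $\xi$, then the expected minimum cost of a perfect matching is $n\,\mathbb E\,V(W)$, where $W$ is uniform on the simplex of probability vectors.*

**Theorem B** (Salez 2015). *For each $d>1$ there is a unique function $F_d:\mathbb R\to[0,1]$ such that*

$$F_d(t)=\exp\Big(-\int_{-t}^\infty d\,(t+y)^{d-1}F_d(y)\,\mathrm dy\Big).$$

## 3. Random Matching Markets

**Definition 2.** Let $a,\rho>0$. A distribution on $[0,1]$ is *$(a,\rho)$-regular* if there are $t_0>0$ and a positive $C^2$ function $h$ on $[0,t_0]$, with $h(0)=\rho$, such that

$$\mathbb P(u\ge1-t)=\int_0^t a\,y^{a-1}h(y)\,\mathrm dy\qquad(0\le t\le t_0).$$

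The uniform distribution is $(1,1)$-regular, and every beta distribution is regular for some $(a,\rho)$. Nothing is assumed away from the top, so an atom at zero is allowed.

Throughout, all $u_{ij}$ and $w_{ij}$ are drawn independently from one fixed $(a,\rho)$-regular distribution, and $K_n$ denotes the lottery size.

### 3.1. One-Sided Matching Markets

**Theorem 1.** *In 1LF with $a=1$, the variable $K_n-1$ converges in distribution to a Poisson variable of mean $2(\zeta(2)-\zeta(3))/\rho$.*

For uniform utilities the mean is $0.8857\ldots$, which gives the following limits.

| Lottery size | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Limiting probability | 0.412 | 0.365 | 0.162 | 0.048 | 0.013 |

The matching of largest Nash product is optimal precisely when $K_n=1$. This is the case addressed by Proposition 5 of Hosseini and Vazirani.

**Corollary 1.** *In 1LF with uniform utilities, the initial matching of Hosseini and Vazirani is exactly optimal with probability tending to $e^{2\zeta(3)-2\zeta(2)}$.*

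**Theorem 2.** *In 1LAD with $a=1$, let the $c_i$ be i.i.d. copies of a variable $c\in[0,\bar c]$, where $\bar c<1$, and let them be independent of the utilities. Put $M(y)=1-\mathbb E\,e^{-(1-c)y}$. Then $K_n-1$ converges in distribution to a Poisson variable of mean*

$$\frac1\rho\int_0^\infty\Big(\frac{yM'(y)}{M(y)}\Big)^2\mathrm dy .$$

For a constant $c$, this is the mean in Theorem 1 divided by $1-c$.

### 3.2. Two-Sided Matching Markets and the Threshold

Let $s=1$ for one-sided markets and $s=2$ for two-sided markets. Put

$$d=sa,\qquad \rho_s=\frac{\rho^s\,\Gamma(a+1)^s}{\Gamma(d+1)} .$$

**Theorem 3.** *The following hold in 1LF and in 2LF.*

1. *If $d<1$, then $K_n=1$ w.h.p.*
2. *If $d=1$, then $K_n-1$ converges in distribution to a Poisson variable. Its mean is $2(\zeta(2)-\zeta(3))/\rho$ in 1LF and $(6\zeta(2)-4\zeta(3))/(\pi\rho^2)$ in 2LF.*
3. *If $d>1$ and $\Lambda=-\log F_d$, then in probability*

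$$\frac{K_n}{n^{1-1/d}}\longrightarrow \frac{d}{\rho_s^{1/d}}\int_{\mathbb R}\Lambda(t)\big(1+a-a\Lambda(t)\big)e^{-\Lambda(t)}\,\mathrm dt\ \in(0,\infty).$$

Each Frank-Wolfe iteration adds at most one matching, so we obtain a lower bound for that algorithm.

**Corollary 2.** *In 2LF with uniform utilities, $K_n/\sqrt n$ converges in probability to a positive constant. W.h.p., the Frank-Wolfe algorithm started at an integral matching needs $\Omega(\sqrt n)$ iterations to reach an exact optimum, whatever its step sizes.*

## 4. An Exact Identity for the Lottery Size

We first write the three models in one form. The *players* are the agents, together with the jobs when $s=2$. Put $\lambda_k=1-c_k$ in 1LAD and $\lambda_k=1$ otherwise. We consider 1LAD only with $a=1$, so $\lambda_k^a=\lambda_k$ in every case. Let

$$\delta=(\rho_s n)^{-1/d}.$$

An edge $e=(i,j)$ carries a *loss* for each of its $s$ players. These are $\ell_{ie}=(1-u_{ij})/(\lambda_i\delta)$ and, if $s=2$, $\ell_{je}=(1-w_{ij})/\delta$. Write $\bar\ell_e$ for the total loss on $e$. Write $\ell_k$ for the vector of losses of player $k$, and put $L_k(x)=\ell_k\cdot x=\sum_{e\ni k}\ell_{ke}x_e$.

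Up to an additive constant, each model is the case $z=1$ of the program

$$\max_x\ \sum_k\log\big(1-z\delta L_k(x)\big),\qquad 0<z\le1.\tag{$P_z$}$$

By strict concavity, all optimal solutions give player $k$ the same loss, which we call $L^z_k$. A point $x$ with finite objective is optimal if and only if it minimizes the linear function

$$x'\mapsto\sum_k\frac{\ell_k\cdot x'}{1-z\delta L_k(x)}.\tag{1}$$

In the rest of this section, $x$ is restricted to a fixed edge set $E$ that contains a perfect matching. Let $n_k$ be the degree of player $k$ in $E$, and let $N=\sum_kn_k$. Let $\Omega_z\subseteq(0,\infty)^N$ be the set of loss arrays for which $(P_z)$ is feasible, so that $\Omega_1\subseteq\Omega_z$.

**Lemma 1.** *For almost every $\ell\in\Omega_1$, the program $(P_1)$ has a unique optimal solution, and $K=1+D$. Here $D$ is the dimension of the face of $\mathcal X$ that contains this solution in its relative interior.*

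Now let the losses be independent, and let $\ell_{ke}$ have density proportional to a positive function $f_k$ on $(0,\infty)$. For a vector $t=(t_k)$, define

$$R(\ell,t)=\prod_k\Big(e^{t_k}\prod_{e\ni k}\frac{e^{t_k}f_k(e^{t_k}\ell_{ke})}{f_k(\ell_{ke})}\Big).$$

Fix $z\in(0,1]$ and put

$$t_k^+=-\log\big(1-(1-z)\delta L^1_k\big),\qquad t_k^-=-\log\big(1+(1-z)\delta L^z_k\big).$$

**Lemma 2.** *The map $\Psi:(\ell_k)\mapsto(e^{t^+_k}\ell_k)$ is a bijection from $\Omega_1$ to $\Omega_z$, with inverse $(\ell_k)\mapsto(e^{t_k^-}\ell_k)$. For every Borel set $\mathcal B\subseteq\Omega_1$,*

$$\mathbb E\big[z^DR(\ell,t^+);\mathcal B\big]=\mathbb P(\Psi\mathcal B),\qquad \mathbb E\big[z^D;\Psi^{-1}\mathcal B\big]=\mathbb E\big[R(\ell,t^-);\mathcal B\big].\tag{2}$$

If $R(\ell,t^\pm)$ are nearly constant on a likely event, the first identity bounds $\mathbb Ez^D$ from above and the second bounds it from below.

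## 5. Large Markets

### 5.1. An Equivalent Sparse Market

Let $T=(\log n)^{2+2/d}$, and call an edge *short* if each of its losses is at most $T$. Only short edges will matter, so we may replace the law of the other edges by one suited to Lemma 2.

Fix a smooth positive function $\chi$ that equals $1$ on $(0,1]$ and $t^{-a-1}$ on $[2,\infty)$. Fix a smooth function $\chi_0$ that equals $1$ on $(0,1]$ and $0$ on $[2,\infty)$. For large $n$, put

$$f_k(t)=\lambda_k\rho\,\delta^a\,a\,t^{a-1}\,\chi(t/T)\,\big(h(\lambda_k\delta t)/\rho\big)^{\chi_0(t/T)},$$

where the last factor is $1$ for $t\ge2T$. On $(0,T]$ this is the true density of $\ell_{ke}$ given $\lambda_k$.

The *sparse market* is generated as follows, given the $\lambda_k$. Each edge $e$ belongs to $E$ independently, with probability $\prod_{k\in e}\int f_k=O(T^d/n)$; the product is over the players of $e$. Losses on $E$ are independent, with densities proportional to $f_k$. The other edges are forbidden, and we give them infinite loss.

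The sparse and original markets can be coupled to have the same short edges, with the same losses on them. Define the truncated cost $\xi_e=\min(\bar\ell_e,T)$.

**Lemma 3.** *W.h.p., no vertex has degree above $T^{d+1}$ in $E$, and the following holds in both markets for all $z\in(0,1]$. The program $(P_z)$ is feasible, and each of its optimal solutions $x$ uses only edges with $\bar\ell_e<T$ and satisfies*

$$\xi\cdot x\le\min_{x'\in\mathcal X}\xi\cdot x'+n\delta T^2.\tag{3}$$

In particular, the two markets have the same optimal solutions w.h.p. From now on we work in the sparse market.

The function $y\mapsto\log(e^yf_k(e^y))$ has first and second derivatives bounded uniformly in $n$ and $k$. Define the scores

$$\sigma_k(t)=\frac{(tf_k(t))'}{f_k(t)},\qquad S_k=\sum_{e\in E,\ e\ni k}\sigma_k(\ell_{ke}).$$

Then $S_k=O(n_k)$, and Taylor's theorem gives

$$\log R(\ell,t)=\sum_kt_k(1+S_k)+O\Big(\sum_kn_kt_k^2\Big).\tag{4}$$

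### 5.2. Limiting Prices and a Law of Large Numbers

Let $\lambda$ have the law of $\lambda_i$, and put $M(y)=1-\mathbb Ee^{-\lambda y}$. Recall that $\lambda\equiv1$ unless $d=1$. In the next lemma, $-X$ plays the role of the price of a typical good.

**Lemma 4.** *Let $d\ge1$. There is a random variable $X$ with exponentially decaying tails such that, with*

$$\Lambda(t)=\mathbb E(t+X)_+^d,\qquad\gamma(y)=\mathbb E\int_0^\infty\lambda\,d\,v^{d-1}e^{-\lambda\Lambda(v-y)}\,\mathrm dv,$$

*the variable $\gamma(X)$ is exponential with mean one. For $d>1$ we have $\Lambda=-\log F_d$. The constant*

$$\kappa=d\ \mathbb E\int_{\mathbb R}\lambda\Lambda(t)\big(1+a-a\lambda\Lambda(t)\big)e^{-\lambda\Lambda(t)}\,\mathrm dt\tag{5}$$

*is finite and positive. For $d=1$, it equals $\int_0^\infty(yM'/M)^2\,\mathrm dy$ if $s=1$ and $\frac32\zeta(2)-\zeta(3)$ if $s=2$.*

**Lemma 5.** *Let $d\ge1$. Then w.h.p., uniformly in $z\in(0,1]$,*

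$$\frac1n\sum_kL_k^z\,(1+S_k)=\kappa+o(1).$$

### 5.3. The Generating Function

**Proposition 1.** *Let $d\ge1$. Fix $r\ge0$ such that $z=1-r/(n\delta)$ lies in $(0,1]$ for all large $n$. Then $\mathbb E\,z^{K_n-1}\to e^{-\kappa r}$.*

*Proof.* Let $\mathcal G$ be an event of probability $1-o(1)$ on which Lemmas 3 and 5 hold in the sparse market. On $\mathcal G$,

$$t_k^+=\frac rnL_k^1+O(T^2/n^2),\qquad t_k^-=-\frac rnL_k^z+O(T^2/n^2).$$

By (4) and Lemma 5, $R(\ell,t^\pm)=e^{\pm\kappa r+o(1)}$ uniformly on $\mathcal G$. Condition on $E$ and the $\lambda_k$, apply (2) to the corresponding section of $\mathcal G$, and average. This gives

$$e^{\kappa r+o(1)}\,\mathbb E[z^D;\mathcal G]\le1,\qquad \mathbb E[z^D;\text{feasible}]\ge e^{-\kappa r+o(1)}\,\mathbb P(\mathcal G).$$

Since $0\le z^D\le1$, the proposition follows from Lemma 1. ∎

*Proof of Theorems 1–3.* Suppose $d=1$. Then $n\delta=1/\rho_s$, so for every fixed $z\in(0,1]$,

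$$\mathbb Ez^{K_n-1}\to e^{-(1-z)\kappa/\rho_s}.$$

This is the generating function of a Poisson variable of mean $\kappa/\rho_s$. We have $\rho_1=\rho$, and $\rho_2=\pi\rho^2/4$ when $a=1/2$. In 1LF,

$$\kappa=\int_0^\infty\frac{y^2\,\mathrm dy}{(e^y-1)^2}=\sum_{m\ge1}\frac{2(m-1)}{m^3}=2\big(\zeta(2)-\zeta(3)\big).$$

Together with Lemma 4, this proves Theorems 1 and 2 and part 2 of Theorem 3.

Suppose $d>1$. Then $n\delta\to\infty$. By Proposition 1 and monotonicity in $r$, the Laplace transform of $(K_n-1)/(n\delta)$ converges to that of the constant $\kappa$. This proves part 3.

Suppose $d<1$, and take $z=1/2$. On the event of Lemma 3, (4) gives $\log R(\ell,t^-)=O(n\delta T^{d+2})=o(1)$. The second identity in (2) then yields $\mathbb E\,2^{-(K_n-1)}\to1$, which proves part 1. ∎

## 6. Conclusions

With independent uniform utilities, Nash bargaining needs a number of matchings that is bounded in probability when one side has preferences, and of order $\sqrt n$ when both do. For regular distributions the scale is $n^{1-1/d}$, and giving preferences to the second side doubles $d$.

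Our results concern exact solutions of linear markets with bounded, independent utilities. They do not cover correlated or unbounded utilities, or the piecewise-linear and multiple-goods models of Hosseini and Vazirani. We also leave open how many agents have an uncertain outcome when the lottery is nontrivial.

## References

Aldous DJ (2001) The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms* 18.

Aziz H, Brown E (2020) Random assignment under bi-valued utilities: Analyzing Hylland-Zeckhauser, Nash-bargaining, and other rules. arXiv:2006.15747.

Erdős P, Rényi A (1964) On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.* 8.

Frieze A, Sorkin GB (2007) The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM J. Comput.* 36.

Gao Y, Zhang J (2019) Average-case analysis of the assignment problem with independent preferences. arXiv:1906.00182.

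Hosseini M, Vazirani VV (2022) Nash-bargaining-based models for matching markets: One-sided and two-sided; Fisher and Arrow-Debreu. *ITCS 2022*. Full version arXiv:2105.10704.

Hylland A, Zeckhauser R (1979) The efficient allocation of individuals to positions. *J. Political Economy* 87.

McCoy MB, Tropp JA (2014) From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Meyer M, Woodroofe M (2000) On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Mézard M, Parisi G (1985) Replicas and optimization. *J. Physique Lett.* 46.

Mordant G (2026) A central limit theorem for the random assignment problem. arXiv:2608.05123.

Panageas I, Tröbst T, Vazirani VV (2021) Time-efficient algorithms for Nash-bargaining-based matching market models. arXiv:2106.02024.

Salez J (2015) The Mézard-Parisi equation for matchings in pseudo-dimension d>1. *Electron. Commun. Probab.* 20.

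Suksompong W (2016) Asymptotic existence of proportionally fair allocations. *Math. Social Sci.* 81.

Talagrand M (1995) Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Tröbst T, Vazirani VV (2024) Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. arXiv:2402.08851.

Wästlund J (2005) The variance and higher moments in the random assignment problem. *Linköping Studies in Mathematics* 8.

Xu Y (2026) Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

## Appendix A. Proofs of Statements

### A.1. Proof of Lemma 1

Let $F$ be a face of the matching polytope on $E$. Let $\mathcal N_F$ be the set of $g\in(0,\infty)^N$ for which $\sum_kg_k\cdot x$ is constant on $F$. The linear map $g\mapsto(\sum_{k\in e}g_{ke})_e$ is onto $\mathbb R^E$. Hence $\mathcal N_F$ is an open subset of a subspace of dimension $N-\dim F$.

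Consider the smooth map

$$\Phi_F(x,g)=\Big(\frac{g_k}{1+\delta\,g_k\cdot x}\Big)_k$$

on the $N$-dimensional manifold $\operatorname{relint}F\times\mathcal N_F$. If $x\in\operatorname{relint}F$ is optimal for $\ell$, put $g_k=\ell_k/(1-\delta L_k(x))$. Then $g\in\mathcal N_F$ by (1), and $\Phi_F(x,g)=\ell$.

By Sard's theorem, almost every $\ell$ has only countably many preimages under the maps $\Phi_F$. Its set of optimal solutions is then countable and convex, so it is a single point.

A lottery for a point of $F$ can use only vertices of $F$. The points that lie in the convex hull of at most $\dim F$ vertices form a null subset $F_0$ of $F$, so the image under $\Phi_F$ of the pairs with $x\in F_0$ is null. Thus $K\ge1+D$ almost everywhere. Carathéodory's theorem gives the reverse inequality. ∎

### A.2. Proof of Lemma 2

*The map is a bijection.* Let $x$ solve $(P_1)$ for $\ell$, and let $\ell'=\Psi\ell$. Then

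$$1-z\delta\,\ell'_k\cdot x=e^{t_k^+}(1-\delta\,\ell_k\cdot x)>0.$$

So the function (1) is the same for $(\ell',z)$ as for $(\ell,1)$, and $x$ solves $(P_z)$ for $\ell'$. It follows that $t^-(\ell')=-t^+(\ell)$.

Conversely, let $x$ solve $(P_z)$ for any $\ell'\in\Omega_z$, and put $\ell_k=e^{t_k^-}\ell_k'$. Then $1-\delta\ell_k\cdot x=e^{t_k^-}(1-z\delta\ell'_k\cdot x)>0$. The same argument shows that $x$ solves $(P_1)$ for $\ell$ and that $\Psi\ell=\ell'$.

*The Jacobian.* The program maximizes a polynomial, namely the Nash product, so $\Psi$ and the solution set are semialgebraic. By Lemma 1, we can remove a closed semialgebraic set of lower dimension so that, on the remainder, the solution $x^*$ is unique and smooth and its face $F$ is locally constant. The removed set and its image under $\Psi$ are null.

Write $\ell_k=\omega_k/(\delta\nu_k)$, where $\omega_k$ is a probability vector and $\nu_k>0$. Lebesgue measure is proportional to $\prod_k\nu_k^{-n_k-1}\,\mathrm d\nu_k\,\mathrm d\omega_k$, and $\Psi$ fixes $\omega$. Fix $\omega$ and put $Qx=(\omega_k\cdot x)_k$. Then $(P_1)$ maximizes $\sum_k\log(\nu_k-(Qx)_k)$, and $\Psi$ becomes

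$$\nu\mapsto\nu-(1-z)\,y(\nu),\qquad y(\nu)=Qx^*(\nu).$$

Let $U$ be the direction space of $F$. Since $x^*$ is unique, $Q$ is injective on $U$, and so $\dim QU=D$.

The derivative of $y$ has its range in $QU$, because $F$ is locally constant. It is also the identity on $QU$. Indeed, for small $v\in U$, replacing $(\nu,x^*)$ by $(\nu+Qv,x^*+v)$ leaves the gradient of the objective unchanged. That gradient is maximized on all of $F$, so $x^*+v$ is optimal for $\nu+Qv$.

The derivative of $y$ is therefore a projection of rank $D$, and the map on $\nu$ has determinant $z^D$. The map multiplies $\nu_k$ by $e^{-t_k^+}$, so the Jacobian of $\Psi$ in the original coordinates is

$$z^D\prod_ke^{(n_k+1)t_k^+}.$$

The change of variables formulas for $\Psi$ and $\Psi^{-1}$ are the two identities in (2). ∎

### A.3. Proof of Lemma 3

The degrees have mean $O(T^d)$ and $T\ge\log^2n$. By the Chernoff bound, the degree claim fails with probability smaller than any power of $1/n$.

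Let $\tau=(\log n)^{2/d}$, and let $H$ be the graph of edges with $\bar\ell_e\le\tau$. It is the same in both markets. Given the $\lambda_k$, its edges are independent and have probability at least $p=\Omega(\log^2n/n)$. So $H$ has a perfect matching w.h.p. (Erdős and Rényi 1964), and then $(P_z)$ is feasible because $\delta\tau<1$.

Moreover, w.h.p. every set of $l\le\lceil n/3\rceil$ vertices on one side has at least $2l$ neighbors in $H$. The probability of failure is at most $2\sum_{l\ge1}n^{3l}e^{-pln/4}=o(1)$. Assume these properties, and put $m=2\lceil\log_2n\rceil$.

*Claim.* Suppose nonnegative edge costs are at most $C$ on $H$. Then every edge used by a minimum-cost fractional perfect matching costs at most $mC$.

Such an edge is $(i,\pi(i))$ for some minimum-cost perfect matching $\pi$. Draw an arc $i'\to i''$ whenever $(i',\pi(i''))\in H$. By expansion, more than half of the agents can be reached from $i$ in exactly $m/2$ steps, and more than half can reach $i$ in exactly $m/2$ steps. So $i$ lies on a directed cycle of length at most $m$, possibly a loop. Give each agent on the cycle the good of her successor. This removes the cost of $(i,\pi(i))$ and adds at most $mC$, so optimality of $\pi$ proves the claim.

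Now let $x$ solve $(P_z)$. Put $\theta_k=1/(1-z\delta L_k(x))\ge1$ and $\Theta=\max_k\theta_k$. By (1) and the claim, every edge used by $x$ satisfies

$$\sum_{k\in e}\theta_k\ell_{ke}\le m\Theta\tau.$$

For a player with $\theta_k=\Theta$ this gives $L_k(x)\le m\tau$. Since $m\tau=o(T)$, for large $n$ we get

$$\Theta\le\frac1{1-\delta m\tau}\le1+\delta T\le2.$$

Hence every edge used by $x$ has $\bar\ell_e\le2m\tau<T$.

By the claim, a minimizer $x^0$ of $\xi\cdot x'$ also uses only edges with $\bar\ell_e<T$. Comparing $x$ and $x^0$ in (1) gives $\xi\cdot x\le\Theta\,\xi\cdot x^0$. Since $\xi\cdot x^0\le nT$, this implies (3). ∎

### A.4. Proof of Lemma 4

*The case $d=1$.* Let $\Lambda$ solve $\Lambda'=M(\Lambda)$ with $\Lambda(0)=1$. Recall that $\lambda$ is bounded and bounded away from zero. So $\Lambda$ decays exponentially at $-\infty$ and grows linearly at $+\infty$, and $\Lambda'$ is a continuous distribution function with exponential tails.

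Let $-X$ have distribution function $\Lambda'$. Then $\mathbb E(t+X)_+=\Lambda(t)$, and

$$\gamma(y)=\int_{-y}^\infty M'(\Lambda(t))\,\mathrm dt=\int_{-y}^\infty\frac{\Lambda''(t)}{\Lambda'(t)}\,\mathrm dt=-\log\mathbb P(X\ge y).$$

Thus $\gamma(X)$ is exponential with mean one.

Substitute $y=\Lambda(t)$ in (5). For $s=1$, integration by parts gives

$$\kappa=\int_0^\infty\frac{(y^2M')'}{M}\,\mathrm dy=\int_0^\infty\Big(\frac{yM'}M\Big)^2\mathrm dy.$$

For $s=2$ we have $a=1/2$ and $\lambda=1$, so

$$\kappa=\int_0^\infty\frac{\frac32y-\frac12y^2}{e^y-1}\,\mathrm dy=\tfrac32\zeta(2)-\zeta(3)>0.$$

*The case $d>1$.* The equation in Theorem B excludes $F_d\equiv0$. Its integral is therefore finite for one value of $t$, and hence for all. It follows that $F_d$ is positive and continuous and decreases from $1$ to $0$.

Define $X$ by $\mathbb P(X>t)=F_d(t)$. The equation says that $F_d=e^{-\Lambda}$. Consequently $\gamma=\Lambda$, and $\gamma(X)$ is exponential with mean one. The function $\Lambda$ grows at least linearly, so the right tail of $X$ decays at least exponentially. So does the left tail, since $\mathbb P(X\le-t)\le\Lambda(-t)=\mathbb E(X-t)_+^d$. In particular $\kappa$ is finite.

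It remains to show that $\kappa>0$. The function $v(t)=\Lambda(t)^{1/d}=\|(t+X)_+\|_d$ is convex and increases from $0$ to $\infty$. Its inverse $t(v)$ has a nonincreasing derivative, which is unbounded near $0$ because $t(0+)=-\infty$. The function $\varphi(v)=v^d(1+a-av^d)e^{-v^d}$ changes sign once, from positive to negative, at some $v_0$. Therefore

$$\kappa=d\int_0^\infty\varphi(v)\,t'(v)\,\mathrm dv>d\,t'(v_0)\int_0^\infty\varphi(v)\,\mathrm dv=t'(v_0)\Big(1-\frac ad\Big)\Gamma\Big(1+\frac1d\Big)\ge0.\qquad∎$$

### A.5. Proof of Lemma 5

We show that the agents contribute $\kappa/s+o(1)$. When $s=2$, the jobs contribute the same amount by symmetry.

We write $\eta$ for any quantity that is $O(n^{-b})$ for some constant $b>0$. Thus $\delta T=\eta$, and multiplying $\eta$ by a fixed power of $T$ again gives $\eta$.

For $e=(i,j)$, put $\psi_e=\ell_{ie}(1+S_i)$ if $\bar\ell_e<T$ and $n_i\le T^{d+1}$, and put $\psi_e=0$ otherwise. Then $|\psi_e|\le B$ for some $B=O(T^{d+2})$, and the rows of $(\xi,\psi)$ are i.i.d. By Lemma 3, it suffices to show that w.h.p.

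$$\psi\cdot x/n=\kappa/s+o(1)\quad\text{uniformly over all }x\in\mathcal X\text{ satisfying (3)}.\tag{6}$$

**Step 1: One agent facing independent prices.** Take one row $(\xi_j,\psi_j)_{j\in G}$, with parameter $\lambda$ and score $S$. Independently, take i.i.d. copies $\mathbf X=(X_1,\dots,X_n)$ of $X$. By Lemma 4, the vector $W$ with $W_j=\gamma(X_j)/\sum_l\gamma(X_l)$ is uniform on the simplex.

Having defined $W$, clip each $X_j$ to $[-T/4,T/4]$. Since $X$ has exponential tails, the errors this causes below are smaller than any power of $1/n$. Put $Z_j=\xi_j-X_j$. Let $J$ minimize $Z_j$, with ties broken at random, and let $q_j=\mathbb P(J=j\mid\mathbf X)$.

Let $\mu$ be the measure on $(0,\infty)^s$ with density $\Gamma(d+1)\Gamma(a)^{-s}\prod_{k=1}^st_k^{a-1}$. It gives mass $v^d$ to $\{\sum_k t_k\le v\}$. By the choice of $\delta$, the law of the losses of an edge, given $\lambda$ and restricted to $(0,T]^s$, is $(1+\eta)\lambda\mu/n$. Hence, uniformly in $t\le T/2$,

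$$n\,\mathbb P(Z_j\le t\mid\lambda,X_j)=\lambda(t+X_j)_+^d+\eta,\qquad n\,\mathbb P(Z_j\le t\mid\lambda)=\lambda\Lambda(t)+\eta.\tag{7}$$

Given $\lambda$, the $Z_j$ are independent. Since $\Lambda$ grows at least linearly, it follows that $\mathbb P(Z_J>T/4)=\eta$. We need three further estimates.

*(a) $\mathbb E\|q-W\|_1=\eta$.*

Put $\Lambda_n(t)=\frac1n\sum_{j\ge2}(t+X_j)_+^d$. By (7),

$$n\,\mathbb P(J=1,\ Z_1\le T/2\mid\mathbf X)=\mathbb E_\lambda\int_0^{T/2+X_1}\lambda\,d\,v^{d-1}e^{-\lambda\Lambda_n(v-X_1)}\,\mathrm dv+\eta.$$

The function $\Lambda_n$ is independent of $X_1$. A variance bound gives $\mathbb E|\Lambda_n(t)-\Lambda(t)|=\eta$ uniformly in $t\le T/2$. Replacing $\Lambda_n$ by $\Lambda$, and then extending the integral to infinity, therefore costs $\eta$ in $L^1$. Also $n\,\mathbb P(J=1,Z_1>T/2)=\eta$ by symmetry. So $\mathbb E|nq_1-\gamma(X_1)|=\eta$.

Finally, $\sum_j|W_j-\gamma(X_j)/n|=|1-\frac1n\sum_j\gamma(X_j)|$, which has mean at most $n^{-1/2}$. This proves (a).

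*(b) Let $\Delta$ be the gap between the two smallest $Z_j$. Then $\mathbb P(\Delta\le v)=O(T^{2d}v)+\eta$, uniformly in $0\le v\le1$.*

Because $d\ge1$, the conditional density of $Z_j$ on $(-\infty,T/2]$ is $O(T^{d-1}/n)$. Discard the event $Z_J>T/4$ and take a union bound over pairs of goods.

*(c) $\mathbb E\psi_J=\kappa/s+o(1)$.*

By the Cauchy–Schwarz inequality, we may restrict to $Z_J\le T/2$ and ignore the degree cutoff in $\psi$.

Write $S=\sum_jY_j$, where $Y_j$ is the agent's score on edge $j$, and $Y_j=0$ if that edge is not in $E$. We have $\mathbb E[Y_j\mid\lambda]=0$, because $tf_i(t)$ vanishes at $0$ and at $\infty$. On a short edge, $Y_j=a+\eta$. So for $t\le T/2$, (7) gives

$$n\,\mathbb E[Y_j;\,Z_j>t\mid\lambda]=-a\lambda\Lambda(t)+\eta.$$

Condition on $\lambda$, $X_1$ and the losses of edge $1$, and suppose that $Z_1=t\le T/2$. The other $n-1$ edges are conditionally independent, so the conditional expectation of $(1+S)\mathbf 1\{J=1\}$ is

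$$\big(1+a-a\lambda\Lambda(t)\big)e^{-\lambda\Lambda(t)}+\eta.$$

Weight $\mu$ by the agent's own loss. By symmetry of the $s$ coordinates, the total loss $v$ then has density $\frac vs\,d\,v^{d-1}=a\,v^d$. Substitute $v=t+X_1$, average over $X_1$, and sum over the $n$ goods. This gives

$$\mathbb E\psi_J=a\,\mathbb E\int_{-T/4}^{T/2}\lambda\Lambda(t)\big(1+a-a\lambda\Lambda(t)\big)e^{-\lambda\Lambda(t)}\,\mathrm dt+o(1)=\frac\kappa s+o(1).$$

**Step 2: Perturbed assignment problems.** For $|\varepsilon|B\le1/2$, let $\mathrm{OPT}(\varepsilon)=\min_{x\in\mathcal X}(\xi+\varepsilon\psi)\cdot x$. Let $V_\varepsilon$ be the function $V$ of Section 2.2 for the row $\xi+\varepsilon\psi$.

Fix $\mathbf X$. The index $J$ has law $q$, so $V_\varepsilon(q)\le\mathbb E[\xi_J+\varepsilon\psi_J\mid\mathbf X]$. For a lower bound, every index $I$ satisfies

$$Z_I+\varepsilon\psi_I\ge Z_J+\varepsilon\psi_J-2|\varepsilon|B\,\mathbf 1\{\Delta\le2|\varepsilon|B\}.$$

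If $I$ has law $q$, then $X_I$ and $X_J$ have the same conditional mean. Therefore

$$V_\varepsilon(q)\ge\mathbb E[\xi_J+\varepsilon\psi_J\mid\mathbf X]-2|\varepsilon|B\ \mathbb P(\Delta\le2|\varepsilon|B\mid\mathbf X).$$

Moreover, $|V_\varepsilon(q)-V_\varepsilon(W)|\le(T+1)\|q-W\|_1$. Theorem A, together with (a) and (b), now gives

$$\frac1n\,\mathbb E\,\mathrm{OPT}(\varepsilon)=\mathbb E\xi_J+\varepsilon\,\mathbb E\psi_J+O(\varepsilon^2B^2T^{2d})+O(n^{-b}),\tag{8}$$

uniformly in $\varepsilon$, for some $b>0$. We may assume that $b<\min(1/3,1/d)$.

**Step 3: Conclusion.** Take $\varepsilon=n^{-b/2}$. Changing one row changes each of $\mathrm{OPT}(0)$ and $\mathrm{OPT}(\pm\varepsilon)$ by at most $T+1$. By the bounded differences inequality, w.h.p. all three are within $n^{2/3}$ of their means. On this event, (8) shows that every $x$ satisfying (3) obeys

$$\pm\varepsilon\,\psi\cdot x\ \ge\ \mathrm{OPT}(\pm\varepsilon)-\mathrm{OPT}(0)-n\delta T^2\ =\ n\varepsilon\big(\pm\mathbb E\psi_J-o(1)\big).$$

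With (c), this proves (6). ∎
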